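# Dropping the Orthogonality Test: Adaptive Batch Size Schemes with the Inner Product Test Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner product test selects batch sizes by controlling gradient noise in one direction, that of the true gradient. Its convergence theory relies on a second test for all remaining directions, the orthogonality test, which may be omitted in practice to save computation. We determine when it can also be omitted in theory. For smooth convex losses on $\mathbb R^d$ with a strongly convex average, the exact inner product test alone makes SGD converge linearly, however singular the noise covariance is. The step size must be reduced by a factor of order $1+\vartheta^2d$, up to a leverage term and a logarithm, where $\vartheta$ is the test parameter. This reduction is necessary, since with larger steps the batch size may never increase. AdaGrad-Norm makes the reduction automatically, and attains the rate $\mathcal O(1/K)$ on regularized problems for every step size. For large batches we identify a sharp threshold, approximately $\alpha\vartheta^2\operatorname{tr}H=2$, where $\alpha$ is the step size and $H$ is the Hessian at the minimizer. Below it the linear rate is dimension-free, and above it the method can stall for a time exponential in $d$. For nonconvex losses the orthogonality test is needed already in the plane.

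## 1 Introduction

Adaptive batch size schemes start with small batches and enlarge them when noise begins to dominate the gradient. The *norm test* (Byrd et al., 2012) bounds the total variance of the batch gradient by a multiple of the squared gradient norm. The *inner product test* (Bollapragada et al., 2018) bounds only the variance along the true gradient, and so asks for smaller batches. To prove convergence, Bollapragada et al. add an *orthogonality test*, which bounds the remaining variance. They report that it is seldom invoked.

Lau et al. (2024a) combine these tests with adaptive gradient methods. They prove that AdaGrad-Norm with the inner product and orthogonality tests has rate $\mathcal O(1/K)$ for every step size. They also give a cheaper rule that leaves out the orthogonality test, and their experiments report no parameter for that test. Their theorems do not cover this rule. We therefore ask:

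*Does the inner product test suffice on its own, and can the AdaGrad step size take over the role of the missing test?*

No one-step analysis can give a positive answer. The test constrains one direction out of $d$, so a step that passes it can increase the objective in expectation. However, noise harms a convex objective only through curvature, and curvature turns the gradient toward the noise. The test can then detect the noise at a later iterate. Since batch sizes never decrease, each detection has a lasting effect. We quantify this mechanism and find where it breaks down.

### 1.1 Contributions

To our knowledge, we give the first convergence guarantees for the inner product test without any bound on orthogonal noise relative to the gradient.

1. For convex losses, SGD with this test alone has rate $\tilde{\mathcal O}(1/K)$, and a linear rate under strong convexity (Theorem 4). The factor $\vartheta^2d$ in the step size condition cannot be improved (Theorem 7).
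2. For regularized convex losses, AdaGrad-Norm with this test alone has rate $\mathcal O(1/K)$ for every step size, with polylogarithmic dependence on the failure probability (Theorem 5). This includes problems on which SGD stalls forever.
3. For large batches, the Hessian trace replaces the dimension, and we find the exact threshold (Theorems 6 and 7). For regularized logistic regression it permits ordinary step sizes.
4. We show by example that these guarantees do not extend to all smooth objectives (Proposition 8).

**Scope.** Like Bollapragada et al. (2018) and Lau et al. (2024a), we analyze the exact, population-level test with independent samples and no cap on the batch size. We make no claim about sample-based approximations of the test or about coordinate-wise AdaGrad.

## 2 Related Work

### 2.1 Adaptive Sampling Methods

Geometrically growing batches give linear convergence on strongly convex problems (Byrd et al., 2012; Friedlander and Schmidt, 2012). Adaptive tests aim to produce such growth without a prescribed schedule. With inner product and orthogonality parameters $\vartheta$ and $\nu$, Bollapragada et al. (2018, Theorem 3.2) obtain a linear rate for step sizes up to $1/(L(1+\vartheta^2+\nu^2))$. Espath et al. (2021) observe that the two tests together imply a norm test with squared parameter $\vartheta^2+\nu^2$.

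Xie et al. (2020a) extend the norm and inner product tests to composite problems, with convergence theory for the norm test. Later schemes for language models also control a norm of the whole noise vector (Lau et al., 2024b; Naganuma et al., 2026; Fazla et al., 2026).

### 2.2 Convergence Results of Stochastic Gradient Methods

The $\mathcal O(1/K)$ rates of Wang et al. (2023) and Lau et al. (2024a) for AdaGrad-Norm rest on the strong growth condition, which the inner product test does not imply.

We borrow three ideas from the literature. Grouping iterations into windows of fixed total step size is classical in stochastic approximation (Kushner and Yin, 2003). Splitting an AdaGrad-Norm run when its accumulator crosses a threshold follows Ward et al. (2020) and Xie et al. (2020b). Describing SGD near a minimizer by a linear recursion and its covariance is also standard (Pflug, 1986; Dieuleveut et al., 2020).

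## 3 Problem Formulation

### 3.1 Notation

For a positive semidefinite matrix $A$, we write $\|z\|_A=\sqrt{z^\top Az}$ and denote its pseudoinverse by $A^+$. The $j$th coordinate of $x$ is $[x]_j$. The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences.

### 3.2 Problem Setting

We minimize $F(x)=\mathbb E_{\xi\sim\mathsf P}f(x;\xi)$ over $\mathbb R^d$. In empirical risk minimization, $\mathsf P$ is uniform on $n$ data points. Given a minimizer $x^\star$, set
$$
\Delta(x)=F(x)-F(x^\star),\qquad \zeta(x;\xi)=\nabla f(x;\xi)-\nabla F(x),\qquad \Sigma(x)=\mathbb E[\zeta(x;\xi)\zeta(x;\xi)^\top].
$$
At iteration $k$ we draw a batch $\mathcal B_k$ of $b_k$ fresh independent samples. Its average loss is $F_{\mathcal B_k}$. We write $g_k=\nabla F_{\mathcal B_k}(x_k)$ and $p_k=\nabla F(x_k)$. The $\sigma$-algebra $\mathcal F_k$ records the history before this draw, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The initial values $x_1$ and $b_1$ are deterministic.

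## 4 Adaptive Sampling Methods

### 4.1 Inner Product Test

The exact inner product test with parameter $\vartheta>0$ requires
$$
\|p_k\|_{\Sigma(x_k)}^2\le\vartheta^2b_k\|p_k\|^4. \tag{1}
$$

**Definition 1.** The batch sizes are *admissible* if they are nondecreasing, each $b_k$ is $\mathcal F_k$-measurable, and (1) holds for all $k$. The *minimal rule* with base size $b_0$ is
$$
b_k=\max\left\{b_{k-1},\left\lceil\frac{\|p_k\|^2_{\Sigma(x_k)}}{\vartheta^2\|p_k\|^4}\right\rceil\right\},\qquad 0/0:=0.
$$

The orthogonality test would also require the component of $g_k$ orthogonal to $p_k$ to have second moment at most $\nu^2\|p_k\|^2$. If $\Sigma$ is nonsingular, (1) implies this with
$$
\nu^2=\vartheta^2\sup_x\frac{\operatorname{tr}\Sigma(x)}{\lambda_{\min}(\Sigma(x))}. \tag{2}
$$
This value is at least $\vartheta^2d$ and can be arbitrarily large in any dimension $d\ge2$.

If $\Sigma$ is singular, there may be no finite $\nu$. Take $f(x;\xi)=\frac12\|x\|^2+\xi[x]_2$ with a random sign $\xi$. At $x=(\varepsilon,0)$ every batch size passes (1). For any fixed step size and batch size, an SGD step from this point increases $F$ in expectation once $\varepsilon$ is small.

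### 4.2 The Optimizers

Following the terminology of Lau et al. (2024a), we study
$$
\begin{aligned}
\text{AdaSGD:}\quad&x_{k+1}=x_k-\alpha g_k,\\
\text{AdAdaGrad-Norm:}\quad&v_k=v_{k-1}+\|g_k\|^2,\qquad x_{k+1}=x_k-\alpha g_k/\sqrt{v_k},
\end{aligned}
$$
where $\alpha,v_0>0$. Throughout, both methods use admissible batch sizes.

## 5 Convergence Analysis

**Assumption 2 (Smooth convex losses).** Each $f(\cdot;\xi)$ is convex with an $L$-Lipschitz gradient. The function $F$ has a minimizer $x^\star$, and $\sigma^2:=\mathbb E\|\nabla f(x^\star;\xi)\|^2<\infty$.

Let $\mu\ge0$ be a strong convexity constant of $F$, and put $\kappa=L/\mu$ when $\mu>0$.

**Assumption 3 (Bounded leverage).** There is $\beta\ge1$ such that, for each $x$, we have $\|\zeta(x;\xi)\|^2_{\Sigma(x)^+}\le\beta$ almost surely.

This is the leverage condition of random design regression (Hsu et al., 2014), applied to the noise. It does not restrict the conditioning of $\Sigma(x)$. Every empirical risk satisfies it with $\beta=n$, because $\Sigma(x)\succeq\frac1n\zeta(x;\xi_i)\zeta(x;\xi_i)^\top$ for each $i$. The role of the usual constant $1+\vartheta^2+\nu^2$ will be played by
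$$
\tau:=1+\vartheta^2d+\beta/b_1.
$$

**Comparison with existing convergence rates.** Table 1 summarizes the results. The earlier ones do not need convex individual losses, and Proposition 8 explains why ours do.

*Table 1. Guarantees for strongly convex $F$. Here $\delta$ is the failure probability, and $\lesssim$ hides constants and $\log(e\kappa)$.*

| Result | Method | Orthogonality test | Step size | Rate |
|---|---|---|---|---|
| Bollapragada et al. (2018) | AdaSGD | yes | $\alpha L\le1/(1+\vartheta^2+\nu^2)$ | linear |
| Lau et al. (2024a) | AdAdaGrad-Norm | yes | any | $\mathcal O(\delta^{-2}/K)$ |
| Theorem 4 | AdaSGD | no | $\alpha L\lesssim1/\tau$ | linear |
| Theorem 5 | AdAdaGrad-Norm | no | any | $\mathcal O(\log^2(e/\delta)/K)$ |
| Theorem 6 | AdaSGD, large batches | no | $\alpha L\le1/2$ and $\Lambda<1$ in (3) | linear, dimension-free |

### 5.1 Convergence Results

The first result replaces the possibly infinite quantity (2) by $\tau$.

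**Theorem 4 (AdaSGD).** *Suppose that Assumptions 2 and 3 hold, and let $D=\Delta(x_1)+\sigma^2/(Lb_1)$.*

*(i) If $\alpha\le c/(L\tau\log(eK))$, then*
$$
\mathbb E\min_{k\le K}\|\nabla F(x_k)\|^2\le\frac{CD}{\alpha K}.
$$

*(ii) If $\mu>0$ and $\alpha\le c/(L\tau\log(e\kappa))$, then for all $k$,*
$$
\mathbb E\Delta(x_k)\le CD\exp\left(-\frac{c\alpha\mu k}{\log(e\kappa)}\right).
$$

Thus $\mathcal O(\kappa\tau\log^2(e\kappa)\log(D/\varepsilon))$ iterations suffice for a small accuracy $\varepsilon$. The next theorem shows that AdaGrad-Norm needs no knowledge of $L$ or $\tau$.

**Theorem 5 (AdAdaGrad-Norm).** *Suppose that Assumptions 2 and 3 hold with $\mu>0$, and let $\alpha,v_0,\vartheta>0$ be arbitrary. Suppose that $\|g_k\|\le G$ almost surely for all $k$, for a constant $G\ge\sigma$. For $\delta\in(0,1)$, set*
$$
\bar\ell=\log\Big(e\kappa+\frac G{\alpha\mu}\Big),\qquad R_\delta=\sqrt{v_0}+\alpha L\tau\bar\ell+\frac{G^2\bar\ell^{\,2}}{\alpha\mu}\log\frac e\delta.
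$$
*With probability at least $1-\delta$,*
$$
\sup_kv_k+\sum_{k=1}^\infty\|\nabla F(x_k)\|^2\le CR_\delta^2,
$$
*and hence $\min_{k\le K}\|\nabla F(x_k)\|^2\le CR_\delta^2/K$ for all $K$.*

*If each loss is $\mu$-strongly convex, as under $\ell_2$-regularization, then the bound on $g_k$ holds automatically with*
$$
G=\sqrt\beta\,\sigma+L\max\big\{\|x_1-x^\star\|,\ \alpha+2(\sqrt\beta\,\sigma+\alpha L)/\mu\big\}.
$$

For large batches we can identify the exact step size condition, and Assumption 3 is not needed. If $\nabla F$ is differentiable at $x^\star$ with derivative $H$, define
$$
\Lambda:=\vartheta^2\operatorname{tr}\big(\alpha H(2I-\alpha H)^{-1}\big). \tag{3}
$$

**Theorem 6 (Trace threshold).** *For each $\lambda\in(0,1)$ there are $c_\lambda,C_\lambda>0$, depending only on $\lambda$, with the following property. Suppose that Assumption 2 holds with $\mu>0$, that $H$ exists, that $\alpha\le1/(2L)$, and that $\Lambda\le\lambda$. Then there is a finite $\bar b$, independent of $x_1$, such that AdaSGD with $b_1\ge\bar b$ satisfies*
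$$
\mathbb E\|x_k-x^\star\|^2\le C_\lambda e^{-c_\lambda\alpha\mu k}\left(\|x_1-x^\star\|^2+\frac{\alpha\sigma^2}{\mu b_1}\right)\qquad\text{for all }k.
$$
*For arbitrary $b_1$, almost surely either $b_k<\bar b$ for all $k$, or $\limsup_kk^{-1}\log\|x_k-x^\star\|^2\le-c_\lambda\alpha\mu$.*

The size $\bar b$ depends on the problem and the parameters, and our proof does not make it explicit.

**Generalized linear models.** Let $f(x;(a,y))=\varphi_y(\langle a,x\rangle)+\frac\mu2\|x\|^2$ with $0\le\varphi_y''\|a\|^2\le L_0$. Then $L=L_0+\mu$ and $\operatorname{tr}H\le L_0+\mu d$. If $\mu d\le L_0$, every $\vartheta\le1$ and $\alpha\le1/(2L)$ give $\Lambda\le2/3$. For such problems, including logistic regression, Theorem 6 gives the iteration complexity of gradient descent up to a universal factor.

### 5.2 Lower Bounds

In this subsection the methods use the minimal rule with an arbitrary base size $b$.

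**Theorem 7 (Stalling).** *Run AdaSGD on $f(x;\xi)=\frac L2\|x-\xi\|^2$ with $\alpha\le1/L$, so that $\Lambda=\vartheta^2d\,\alpha L/(2-\alpha L)$.*

*(i) Let $\xi$ be uniform on the standard basis $\{e_1,\dots,e_d\}$, and let $x_1=e_1$. If $\Lambda\ge1+\vartheta^2b$, then on every sample path, $b_k=b$ and $\|x_k-x^\star\|^2\ge1/(\vartheta^2bd)$ for all $k$.*

*(ii) Let $\xi$ be uniform on $\{\pm1\}^d$, and let $x_1=b^{-1/2}(1,\dots,1)$. If $\Lambda>1$, then with probability at least $1-K\exp(-(1-1/\Lambda)^2d/6)$, we have $b_k=b$ and $\|x_k-x^\star\|^2\ge1/(\vartheta^2b)$ for all $k\le K$.*

**Sharpness of Theorem 4.** In (i), take $\vartheta\le1$ and $b=\lceil\vartheta^{-2}\rceil$. Here $\beta=d-1$, so $\tau\le1+2\vartheta^2d$. The method stalls forever when $6/(\vartheta^2d)\le\alpha L\le1$. This matches the step size condition of Theorem 4(ii) up to a constant at $\kappa=1$.

Appending a noiseless coordinate of curvature $\mu$ only makes (1) easier to pass. On the resulting problem, each $\alpha\le1/L$ either stalls or needs $\Omega(\kappa\vartheta^2d\log(1/\varepsilon))$ iterations.

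**Sharpness of Theorem 6.** In (ii), fix $\Lambda>1$ and $\alpha L=1/2$, so that $\vartheta^2=3\Lambda/d$. The squared error stays above a fraction $1/(3\Lambda)$ of its initial value for $e^{\Omega(d)}$ iterations, however large $b$ is. Hence Theorem 6 is false for every $\lambda>1$.

**Proposition 8 (General smooth objectives).** *Let $\vartheta>0$ be arbitrary.*

*(i) For each $\alpha\le1/L$ there are four $L$-smooth losses on $\mathbb R^2$ with average $F(x)=\frac\mu2\|x\|^2$, where $\mu=c\alpha L^2/b$, and a starting point with the following property. With probability at least $1-K\exp(-b/(12\alpha^2L^2))$, AdaSGD has $b_k=b$ and $\|x_k\|\ge1$ for all $k\le K$.*

*(ii) There are two smooth convex losses on $\mathbb R^2$, with average bounded below, on which AdAdaGrad-Norm almost surely satisfies $\liminf_KK^{2/3}\min_{k\le K}\|\nabla F(x_k)\|^2>0$.*

Part (i) shows that Theorem 4 fails for nonconvex losses. Part (ii) shows that the orthogonality test cannot simply be deleted from the AdAdaGrad-Norm theorem of Lau et al. (2024a).

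### 5.3 Outlines of Proofs

*Theorems 4 and 5.* Consider a window of iterations whose step sizes sum to a small multiple of $1/L$. By cocoercivity, the squared change of the gradient is controlled by its inner product with the accumulated noise. We bound this product in the dual norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_{\Sigma^+}$. The test controls the first factor. The second is a whitened random walk, whose size does not depend on the spectrum of $\Sigma$. It follows that either the batch size doubles or the gradient is nearly constant over the window. A potential with a term of order $1/b_k$ pays for the doublings. AdaGrad-Norm enters this regime once its accumulator is large.

*Theorem 6.* While the batch size stays close to a large value $b$, the vector $\sqrt b\,p_k$ becomes approximately a centered Gaussian $X$. Whatever the noise covariance is, we show that
$$
\vartheta^2\big(\mathbb E\|X\|^2\big)^2\le\Lambda\,\mathbb E\|X\|^2_{\Sigma(x^\star)}.
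$$
For $\Lambda<1$ this is the reverse of (1) on average. An anticoncentration bound then forces the batch size to grow by a fixed factor with fixed probability.

## 6 Concluding Remarks

For smooth convex losses, the inner product test eventually detects the noise that matters, provided the steps are short enough. The loss of the orthogonality test costs a factor $\vartheta^2d$ in the worst case, and the Hessian trace determines the cost for large batches.

We do not know whether the trace can replace $Ld$ for all batch sizes, or whether the logarithms and the full term $\beta/b_1$ in Theorem 4 are necessary. The sample-based test and coordinate-wise step sizes also remain open.

## Appendix A. Proofs of Main Text

### A.1 Technical Lemmas

**Lemma 9.** *Under Assumption 2, let $Q(x,y)=L\langle\nabla F(x)-\nabla F(y),x-y\rangle$. Then*
$$
\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le Q(x,y),\qquad\mathbb E\|\nabla f(x;\xi)-\nabla f(x^\star;\xi)\|^2\le2L\Delta(x), \tag{4}
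$$
$$
\|\nabla F(x)-\nabla F(y)\|^2\le Q(x,y),\qquad\big|\|z\|_{\Sigma(x)}-\|z\|_{\Sigma(y)}\big|\le\sqrt{Q(x,y)}\,\|z\|, \tag{5}
$$
$$
\operatorname{tr}\Sigma(x)\le2\sigma^2+4L\Delta(x),\qquad\sigma^2\le2\operatorname{tr}\Sigma(x)+4L\Delta(x), \tag{6}
$$
$$
\mathbb E_k\|g_k\|^2\le2\min\{Q(x_k,x^\star),\,2L\Delta(x_k)\}+2\sigma^2/b_k. \tag{7}
$$

*Proof.* Averaging the standard inequalities for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) gives (4). The first expectation in (4) equals $\|\nabla F(x)-\nabla F(y)\|^2+\mathbb E\|\zeta(x;\xi)-\zeta(y;\xi)\|^2$, and the second splits likewise. The triangle inequality in $L^2$ then gives (5) and (6). For (7), add and subtract $\nabla F_{\mathcal B_k}(x^\star)$, and use Jensen's inequality and (4). ∎

We use the following Bernstein form of Pinelis (1994, Theorem 3.4).

**Lemma 10.** *Let $(M_i)$ be a martingale in a Euclidean space with $M_0=0$. Suppose that its increments have norm at most $a$, and that their conditional second moments sum to at most $V$, almost surely. Then*
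$$
\mathbb P\big(\sup_i\|M_i\|\ge r\big)\le2\exp\big(-\min\{r^2/(4V),\,3r/(4a)\}\big).
$$

The next bound is a martingale version of an inequality of Maurer (2003).

**Lemma 11.** *Let $Y_i\ge0$ have conditional mean $1$ and conditional second moment at most $3$, given the past. For deterministic $w_i\ge0$ and $r>0$,*
$$
\mathbb P\Big(\sum_iw_i(Y_i-1)\le-r\Big)\le\exp\Big(-\frac{r^2}{6\sum_iw_i^2}\Big).
$$

*Proof.* We have $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Hence the conditional mean of $e^{-s(Y_i-1)}$ is at most $e^{3s^2/2}$ for $s\ge0$. Apply Chernoff's bound. ∎

**Lemma 12.** *For each $\varepsilon\in(0,1)$ there is $q(\varepsilon)>0$ such that, in any dimension, every centered Gaussian vector $X$ and every $A\succeq0$ satisfy*
$$
\mathbb P\big(\|X\|^2\le(1+\varepsilon)\mathbb E\|X\|^2,\ \ \|X\|_A^2\ge(1-\varepsilon)\mathbb E\|X\|_A^2\big)\ge q(\varepsilon).
$$

*Proof.* We may assume both expectations are positive, since otherwise Markov's inequality suffices. Divide each quadratic form by its mean. In an eigenbasis of the covariance, they become $\sum_ia_i\omega_i^2$ and $\omega^\top B\omega$. Here $\omega$ is standard Gaussian, $a_i\ge0$, $B\succeq0$, and $\sum_ia_i=\operatorname{tr}B=1$.

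Let $I=\{i:\max(a_i,B_{ii})>\varepsilon^2/128\}$, so $|I|\le256/\varepsilon^2$. The event that $|\omega_i^2-1|\le\varepsilon/4$ for all $i\in I$ has probability bounded below in terms of $\varepsilon$ alone.

The sums $\sum_{i\notin I}a_i\omega_i^2$ and $\sum_{i\notin I}B_{ii}\omega_i^2$ are independent of this event and have variance at most $\varepsilon^2/64$. By Chebyshev's inequality, both are within $\varepsilon/4$ of their means with probability at least $1/2$. On the intersection of the two events, $\sum_ia_i\omega_i^2$ and $s:=\sum_iB_{ii}\omega_i^2$ are within $\varepsilon/2$ of $1$.

Now condition on all $|\omega_i|$. Over the random signs, $\omega^\top B\omega$ has mean $s$ and second moment at most $3s^2$. By the Paley–Zygmund inequality, it is at least $(1-\varepsilon/2)s\ge1-\varepsilon$ with probability at least $\varepsilon^2/12$. ∎

### A.2 Analysis of One Window

Assumptions 2 and 3 hold in this subsection. We will fix a small universal $t\in(0,1/2]$, and then large universal $\ell_0,C_0$ satisfying at least
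$$
e^{-\ell_0/2}\le t,\qquad C_0\ge512/t^3.
$$
The constants $C$ in Lemmas 14 and 15 and their proofs do not depend on these choices.

**Definition 13.** Let $\ell\ge\ell_0$. A *window* starts at a stopping time, which we relabel as index $0$. It has a reference step $\gamma\le1/(C_0L\tau\ell)$ that is known at its start. It consists of $m=\lfloor t/(\gamma L)\rfloor$ updates $x_{j+1}=x_j-\gamma_jg_j$ with admissible batch sizes and
$$
\gamma\ge\gamma_0\ge\dots\ge\gamma_{m-1}\ge(1-e^{-\ell/2})\gamma.
$$
The step $\gamma_j$ may depend on $\mathcal B_j$.

Within a window, all expectations are conditional on its start. Let $b$ be the batch size at the start, so that $\beta/b+\vartheta^2d\le\tau$. Put
$$
T=\gamma m,\qquad u=\|p_0\|^2,\qquad\Sigma_0=\Sigma(x_0),\qquad N=\frac{\gamma\operatorname{tr}\Sigma_0}b,\qquad\chi=\ell\,\mathbb P(b_m>2b)+e^{-\ell}.
$$
Then $t/2\le LT\le t$ and $m\ge256\tau\ell/t^2$.

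Define the accumulated noise, evaluated at the starting point, by
$$
Z_j=\sum_{i<j}\big(\nabla F_{\mathcal B_i}(x_0)-p_0\big),\qquad Z_*=\max_{j\le m}\|Z_j\|,\qquad W=\sqrt b\max_{j\le m}\|Z_j\|_{\Sigma_0^+}.
$$
The process $Z_j$ is a martingale in the range of $\Sigma_0$, with covariance $\Sigma_0\sum_{i<j}\mathbb E[1/b_i]$. Doob's inequality and the monotonicity of the batch sizes give
$$
\gamma^2\mathbb EZ_*^2\le4TN,\qquad\gamma^2\mathbb E\|Z_m\|^2\ge\tfrac12TN(1-\chi). \tag{8}
$$
Finally, let $\theta=\vartheta+b^{-1/2}$ and $\mathcal G=\{b_m\le2b,\ 4\gamma L\theta W\le t^2\}$.

**Lemma 14.** $\gamma^2\mathbb E[Z_*^2\mathbf 1_{\mathcal G^c}]\le CT\chi N$.

*Proof.* Assume $\Sigma_0\ne0$, and let $\varrho\ge1$ be its rank. Then $\varrho=\mathbb E\|\zeta(x_0;\xi)\|^2_{\Sigma_0^+}\le\min\{d,\beta\}$. Hence $\theta^2\varrho\le2\tau$ and $\theta\sqrt{\beta/b}\le2\tau$.

Reveal the samples one at a time, so that $Z$ has increments $\zeta(x_0;\xi)/b_i$ with predictable $b_i\ge b$. Lemma 10 applies to $W$ with $a=\sqrt{\beta/b}$ and $V=m\varrho$. Since $1/(\gamma L)\ge m/t$,
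$$
\mathbb P(4\gamma L\theta W>t^2)\le\mathbb P\Big(W\ge\frac{tm}{4\theta}\Big)\le2\exp\Big(-\frac{t^2m}{128\tau}\Big)\le2e^{-2\ell}.
$$

Next let $Y=\gamma Z_*/\sqrt{TN}$. Assumption 3 gives $\|\zeta(x_0;\xi)\|^2\le\beta\operatorname{tr}\Sigma_0$. So Lemma 10 applies to $Y$ with $V=1$ and $a=\sqrt{\beta/(mb)}\le\ell^{-1/2}$. Thus $\mathbb P(Y\ge r)\le2e^{-3r\sqrt\ell/4}$ for $r\ge3\sqrt\ell$, and integration gives $\mathbb E(Y^2-9\ell)_+\le24e^{-2\ell}$. Therefore
$$
\mathbb E[Y^2\mathbf 1_{\mathcal G^c}]\le9\ell\big(\mathbb P(b_m>2b)+2e^{-2\ell}\big)+24e^{-2\ell}\le C\chi.\qquad∎
$$

The next lemma is the main step. It says that the gradient barely changes unless the batch size doubles.

**Lemma 15.** *Let $Q_j=Q(x_j,x_0)$, and define $r_j$ by $x_j-x_0=-\gamma jp_0-\gamma Z_j+r_j$. If $t$ is small enough, then for all $j\le m$,*
$$
\frac{\mathbb EQ_j}L+\frac{\mathbb E\|r_j\|^2}T\le\frac{Tu}{100}+C\chi N.
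$$

*Proof.* Let $\bar Q=\max_{j\le m}\mathbb EQ_j$, which is finite by (7) and induction. Put
$$
R=\sum_{i<m}\|\nabla F_{\mathcal B_i}(x_i)-\nabla F_{\mathcal B_i}(x_0)\|.
$$
Jensen's inequality and (4) give $\mathbb ER^2\le m^2\bar Q$. The weights $\gamma-\gamma_i$ are nondecreasing and lie in $[0,e^{-\ell/2}\gamma]$. Summation by parts therefore gives
$$
\|r_j\|\le\gamma R+\Big\|\sum_{i<j}(\gamma-\gamma_i)g_i\Big\|\le\gamma R+2e^{-\ell/2}\gamma\big(m\|p_0\|+Z_*+R\big).
$$
By (8) and $e^{-\ell/2}\le t$,
$$
\mathbb E\|r_j\|^2\le C\big(T^2\bar Q+t^2T^2u+T\chi N\big). \tag{9}
$$

Now write
$$
Q_j=L\langle p_j-p_0,\,r_j-\gamma jp_0\rangle-\gamma L\langle p_j-p_0,\,Z_j\rangle. \tag{10}
$$
Since $\|p_j-p_0\|^2\le Q_j$, the first term is at most $Q_j/4+2L^2\|r_j\|^2+2t^2u$. On $\mathcal G^c$, we bound the second term by $Q_j/4+L^2\gamma^2Z_*^2$.

On $\mathcal G$, we use (5) and the test (1) at both $x_0$ and $x_j$:
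$$
\begin{aligned}
\|p_j-p_0\|_{\Sigma_0}&\le\|p_0\|_{\Sigma_0}+\|p_j\|_{\Sigma(x_j)}+\sqrt{Q_j}\,\|p_j\|\\
&\le\vartheta\sqrt b\,u+\vartheta\sqrt{2b}\,\|p_j\|^2+\sqrt{Q_j}\,\|p_j\|\\
&\le4\theta\sqrt b\,(u+Q_j).
\end{aligned}
$$
The last line uses $\|p_j\|\le\sqrt u+\sqrt{Q_j}$. Since $Z_j$ lies in the range of $\Sigma_0$, on $\mathcal G$ the second term of (10) is at most
$$
\gamma L\|p_j-p_0\|_{\Sigma_0}\|Z_j\|_{\Sigma_0^+}\le4\gamma L\theta W(u+Q_j)\le t^2(u+Q_j).
$$
As $t^2\le1/4$, in both cases
$$
Q_j\le4L^2\|r_j\|^2+6t^2u+2L^2\gamma^2Z_*^2\mathbf 1_{\mathcal G^c}.
$$

Taking expectations and using (9) and Lemma 14 gives $\bar Q\le Ct^2(\bar Q+u)+CL^2T\chi N$. For small $t$ we absorb $\bar Q$ into the left side. Since $t/2\le LT\le t$, this yields $\bar Q/L\le C(tTu+\chi N)$. By (9), $\mathbb E\|r_j\|^2/T$ satisfies a bound of the same form. Decreasing $t$ proves the lemma. ∎

We now fix $t$. For a universal constant $A\ge1$ chosen below, define
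$$
\Psi(x,b,\gamma)=\Delta(x)-\frac\mu{10}\|x-x^\star\|^2+\frac{A\ell\gamma}b\big(\sigma^2+2L\Delta(x)\big).
$$
The last term pays for increases of the batch size. The negative term produces a decrease proportional to the noise, which is needed for a linear rate. Write $\Delta_j=\Delta(x_j)$, $\Psi_0=\Psi(x_0,b,\gamma)$ and $\Psi_m=\Psi(x_m,b_m,\gamma)$.

We take $C_0\ge16A$, so that $2A\ell\gamma L\le1/8$. By (6) and $\Delta(x)\ge\frac\mu2\|x-x^\star\|^2$,
$$
\frac45\Delta_0+A\ell\max\Big\{\frac N2,\frac{\gamma\sigma^2}b\Big\}\le\Psi_0\le2\Delta_0+\min\Big\{2A\ell N,\frac{\sigma^2}{Lb}\Big\}. \tag{11}
$$

**Lemma 16.** *For suitable universal $A,\ell_0,C_0$, every window satisfies $\mathbb E\Delta_j\le C\Psi_0$ for $j\le m$, and*
$$
\mathbb E\Psi_m\le\Psi_0-\frac{Tu}4-\frac{\mu TN}{40}+\frac A4e^{-\ell}N. \tag{12}
$$
*If $\mu>0$ and $\ell=\ell_0+\log\kappa$, then*
$$
\mathbb E\Psi_m\le(1-c\mu T/\ell)\Psi_0. \tag{13}
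$$

*Proof.* By Lemma 15 and $\|p_0\|\|r_j\|\le Tu/8+2\|r_j\|^2/T$,
$$
\|p_0\|\,\mathbb E\|r_j\|+\mathbb EQ_j/L\le Tu/4+C\chi N. \tag{14}
$$
Convexity gives
$$
\Delta_j-\Delta_0\le\langle p_j,x_j-x_0\rangle=\langle p_0,x_j-x_0\rangle+Q_j/L.
$$
Also $\mathbb EZ_j=0$, and (1) gives $\gamma\mathbb E|\langle p_0,Z_j\rangle|\le\gamma\sqrt m\,\vartheta u\le Tu$. With (14), we obtain
$$
\mathbb E\Delta_m-\Delta_0\le-\tfrac34Tu+C\chi N,\qquad\mathbb E(\Delta_j-\Delta_0)_+\le2Tu+C\chi N. \tag{15}
$$
Since $Tu\le2\Delta_0$ and $\chi\le2\ell$, the second bound and (11) give $\mathbb E\Delta_j\le C\Psi_0$.

Next, (8) and Lemma 15 give
$$
\mathbb E\|x_m-x_0\|^2\ge\tfrac12\big(T^2u+\gamma^2\mathbb E\|Z_m\|^2\big)-\mathbb E\|r_m\|^2\ge\tfrac14TN-CT\chi N.
$$
Expand $\|x_m-x^\star\|^2$ around $x_0$, and use $\mu\|x_0-x^\star\|\le\|p_0\|$, $\mu T\le1$ and (14). This yields
$$
\mu\,\mathbb E\|x_m-x^\star\|^2-\mu\|x_0-x^\star\|^2\ge-\tfrac52Tu+\tfrac14\mu TN-C\chi N.
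$$
Hence the first two terms of $\Psi$ together change in expectation by at most
$$
-\tfrac12Tu-\tfrac1{40}\mu TN+C_1\chi N. \tag{16}
$$
Here $C_1\ge1$ is universal and is also taken to dominate the constants in (15).

For the last term of $\Psi$, let $\Gamma_j=\sigma^2+2L\Delta_j$ and $P=\mathbb P(b_m>2b)$. We have
$$
\frac{\Gamma_m}{b_m}\le\frac{\Gamma_0}{b_m}+2L(\Delta_m-\Delta_0)_+,\qquad\mathbb E\frac1{b_m}\le\frac{1-P/2}b,\qquad\frac{\gamma\Gamma_0}b\ge\frac N2.
$$
By (15), this term changes in expectation by at most $-\frac14A\ell PN+\frac18(2Tu+C_1\chi N)$. Adding (16) and choosing $A=8C_1$ proves (12).

Finally, choose $\ell_0$ with $e^{-\ell_0}\le t/(40A)$. For $\ell=\ell_0+\log\kappa$ we then have $\frac A4e^{-\ell}\le\mu T/80$. Since $u\ge2\mu\Delta_0$, (12) and (11) give
$$
\mathbb E\Psi_m-\Psi_0\le-\frac{\mu T}{80}(\Delta_0+N)\le-\frac{\mu T}{160A\ell}\Psi_0.\qquad∎
$$

### A.3 Proof of Theorem 4

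Split the run into consecutive windows with $\gamma_j=\gamma=\alpha$. Let $\Psi^{(w)}$ be the potential at the start of window $w\ge0$, which is iteration $wm+1$. By (11), $\Psi^{(0)}\le2D$.

(i) Take $\mu=0$ and $\ell=\ell_0+\log K$. The condition on $\alpha$ ensures that Definition 13 applies. By (11) and (12),
$$
\mathbb E\Psi^{(w+1)}\le(1+1/K)\,\mathbb E\Psi^{(w)}-\tfrac T4\mathbb E\|p_{wm+1}\|^2.
$$
Thus $\mathbb E\Psi^{(w)}\le2eD$ for $w\le K$. Summing over $w<\lceil K/m\rceil$ gives $T\sum_w\mathbb E\|p_{wm+1}\|^2\le CD$. The indices $wm+1$ in this sum are at most $K$, and $T\lceil K/m\rceil\ge\alpha K$. The claim follows.

(ii) Take $\ell=\ell_0+\log\kappa$. If $wm<k\le(w+1)m$, Lemma 16 gives $\mathbb E\Delta(x_k)\le CDe^{-c\mu Tw/\ell}$. Now use $Tw\ge\alpha k-T$ and $\mu T\le1$. ∎

### A.4 Proof of Theorem 5

*Step 1: entering the window regime.* Let $\ell=\ell_0+\log\kappa$, and define $\bar v$ by
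$$
\sqrt{\bar v}=C_0\alpha L\tau\ell+e^{\ell_0}G^2/(\alpha\mu).
$$
Then $G\le\sqrt{\bar v}\le CR_\delta$, where the first bound is the AM–GM inequality. If $v_k<\bar v$ for all $k$, the required bound on $v_\infty:=\sup_kv_k$ already holds.

Otherwise, condition on the history at the first $k$ with $v_{k-1}\ge\bar v$, and split the rest of the run into windows. If the accumulator before window $w$ is $v^{(w)}$, take $\gamma=\alpha/\sqrt{v^{(w)}}$. Then $\gamma\le1/(C_0L\tau\ell)$. During the window the accumulator grows by a relative amount at most
$$
\frac{mG^2}{v^{(w)}}\le\frac{G^2}{\alpha L\sqrt{v^{(w)}}}\le e^{-\ell}.
$$
So Definition 13 applies. The same estimate gives $\sqrt{v^{(w+1)}}-\sqrt{v^{(w)}}\le G^2/(\alpha L)$, and therefore
$$
\sqrt{v^{(w)}}\le\sqrt{v_0}+2\sqrt{\bar v}+wG^2/(\alpha L). \tag{17}
$$

*Step 2: bounding the accumulator.* Since $\|p_k\|=\|\mathbb E_kg_k\|\le G$, we have $\Delta(x_k)\le G^2/(2\mu)$. Thus $\Psi^{(0)}\le2G^2/\mu$ by (11). Decreasing $\gamma$ between windows can only decrease $\Psi$, so (13) gives
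$$
\mathbb E\Psi^{(w)}\le\frac{2G^2}\mu e^{-cw/(\kappa\ell)}.
$$
Within a window, (7), (11) and Lemma 16 give $\gamma\,\mathbb E\|g_j\|^2\le C\Psi_0$. Consequently,
$$
\mathbb E\log\frac{v^{(w+1)}}{v^{(w)}}\le\mathbb E\Big[\frac{\gamma^2}{\alpha^2}\sum_{j<m}\|g_j\|^2\Big]\le\frac{C\,\mathbb E\Psi^{(w)}}{L\alpha^2}.
$$
Summing over all windows from $w$ onward yields
$$
\mathbb E\log\frac{v_\infty}{v^{(w)}}\le C\ell\Big(\frac G{\alpha\mu}\Big)^2e^{-cw/(\kappa\ell)}.
$$
This is at most $\delta/2$ for $w=\lceil C\kappa\ell(\bar\ell+\log(1/\delta))\rceil$. By Markov's inequality and (17), $v_\infty\le e\,v^{(w)}\le CR_\delta^2$ with probability at least $1-\delta/2$.

*Step 3: bounding the gradients.* Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$
\mathbb E_k\exp(-\|g_k\|^2/G^2)\le\exp\big(-\|p_k\|^2/(2G^2)\big).
$$
So $\exp\big(G^{-2}\sum_{k\le K}(\|p_k\|^2/2-\|g_k\|^2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$,
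$$
\sum_k\|p_k\|^2\le2v_\infty+2G^2\log(2/\delta).
$$
The quantity $G^2\log(2/\delta)$ is at most the product of the last two terms of $R_\delta$. A union bound proves the main claim.

*Step 4: strongly convex losses.* Assumption 3 gives $\|\nabla f(x^\star;\xi)\|\le G_\star:=\sqrt\beta\,\sigma$. With $s_k=\|x_k-x^\star\|$, we have
$$
\|g_k\|\le Ls_k+G_\star,\qquad\langle g_k,x_k-x^\star\rangle\ge\mu s_k^2-G_\star s_k.
$$
Using $\|g_k\|\le\sqrt{v_k}$, we obtain
$$
s_{k+1}^2\le s_k^2-\frac\alpha{\sqrt{v_k}}\big(2\mu s_k^2-2G_\star s_k-\alpha(Ls_k+G_\star)\big).
$$
The bracket is nonnegative when $s_k\ge\bar s:=2(G_\star+\alpha L)/\mu$. In all cases $s_{k+1}\le s_k+\alpha$. Hence $s_k\le\max\{s_1,\bar s+\alpha\}$ for all $k$, which gives the stated $G$. ∎

### A.5 Proof of Theorem 6

Assume $x^\star=0$, and put $\Sigma=\Sigma(0)$ and $a=\alpha\sigma^2/\mu$. By (7), strong convexity and $\alpha L\le1/2$, we have the standard estimate (cf. Gower et al., 2019)
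$$
\mathbb E_k\|x_{k+1}\|^2\le(1-\alpha\mu)\|x_k\|^2+2\alpha^2\sigma^2/b_k.
$$
Relabel any iteration as $0$, let $b$ be its batch size, and condition on the past. Then
$$
\mathbb E\|x_j\|^2\le e^{-\alpha\mu j}\|x_0\|^2+2a/b. \tag{18}
$$
This settles the case $\sigma=0$, so assume $\sigma>0$.

Choose $\varepsilon\in(0,1/4)$, depending only on $\lambda$, such that
$$
\lambda(1+\varepsilon)(1+4\varepsilon)^4<(1-4\varepsilon)^2. \tag{19}
$$
Let $q=q(\varepsilon)$ be as in Lemma 12, and set $\eta=\varepsilon^2q/8$ and $m=\lceil\log(8/\varepsilon)/(\alpha\mu)\rceil$.

**Claim.** *There is $\bar b$ such that, for every admissible rule, $b\ge\bar b$ and $\|x_0\|^2\le16a/b$ imply $\mathbb P(b_m>(1+\eta)b)\ge q/5$.*

*Step 1: a covariance inequality.* Let $J=I-\alpha H$, and define
$$
S=\alpha^2\sum_{l<m}HJ^l\Sigma J^lH,\qquad U=\operatorname{tr}S,\qquad V=\operatorname{tr}(\Sigma S).
$$
Work in an eigenbasis of $H$, with eigenvalues $h_i\in[\mu,L]$. Then $S_{ij}=c_{ij}\Sigma_{ij}$, where
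$$
c_{ij}=\alpha^2h_ih_j\sum_{l<m}(1-\alpha h_i)^l(1-\alpha h_j)^l\ge0,\qquad\frac{\alpha\mu}4\le c_{ii}\le\frac{\alpha h_i}{2-\alpha h_i}.
$$
In particular $U\ge\alpha\mu\sigma^2/4>0$. Since $V=\sum_{i,j}c_{ij}\Sigma_{ij}^2\ge\sum_ic_{ii}\Sigma_{ii}^2$, the Cauchy–Schwarz inequality gives
$$
\vartheta^2U^2=\vartheta^2\Big(\sum_ic_{ii}\Sigma_{ii}\Big)^2\le\vartheta^2\Big(\sum_ic_{ii}\Big)V\le\Lambda V\le\lambda V. \tag{20}
$$

*Step 2: linearization.* Suppose the claim fails along a sequence of runs with $b\to\infty$. The problem and $m$ stay fixed. By (18), $\mathbb E\|x_i\|^2\le18a/b$ for all $i$.

Let $z_i=\nabla F_{\mathcal B_i}(0)$. The difference $g_i-Hx_i-z_i$ is the sum of $\nabla F(x_i)-Hx_i=o(\|x_i\|)$ and a centered batch average. By (4), that average has second moment at most $L^2\mathbb E\|x_i\|^2/b$. So the difference is $o_{\mathbb P}(b^{-1/2})$, and
$$
\sqrt b\,p_m=w-\alpha\sqrt b\sum_{i<m}HJ^{m-1-i}z_i+o_{\mathbb P}(1),\qquad w:=\sqrt b\,HJ^mx_0.
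$$
The function $h\mapsto he^{-\alpha mh}$ decreases for $h\ge\mu$. Hence $\|w\|^2\le16a\mu^2(\varepsilon/8)^2\le\varepsilon^2U$. Passing to a subsequence, we may assume $w\to w_\infty$.

To remove the dependence on the adaptive batch sizes, let $z_i'$ be the average of $\nabla f(0;\xi)$ over the first $b$ samples of $\mathcal B_i$. Set
$$
X=-\alpha\sqrt b\sum_{i<m}HJ^{m-1-i}z_i',\qquad Y=-\alpha\sqrt b\sum_{i<m}HJ^{m-1-i}(z_i-z_i')\mathbf 1_{\{b_i\le(1+\eta)b\}}.
$$
The $z_i'$ are independent, so $X$ converges in law to $X_\infty\sim\mathcal N(0,S)$ by the central limit theorem.

The terms of $Y$ are martingale differences, and $z_i-z_i'$ has conditional covariance $(1/b-1/b_i)\Sigma$. Hence $\mathbb E[YY^\top]\preceq\eta S$. On the event $\{b_m\le(1+\eta)b\}$,
$$
\sqrt b\,p_m=X+w+Y+o_{\mathbb P}(1). \tag{21}
$$

*Step 3: the test forces an increase.* Consider the open set
$$
O=\big\{y:\|y\|<(1+2\varepsilon)\sqrt U,\ \ \|y\|_\Sigma>(1-2\varepsilon)\sqrt V\big\}.
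$$
Apply Lemma 12 to $X_\infty$ and the matrix $\Sigma$. Its event is invariant under $X_\infty\mapsto-X_\infty$, so at least half of its probability lies in $\{\langle\Sigma X_\infty,w_\infty\rangle\ge0\}$. On that part, $X_\infty+w_\infty\in O$. Therefore $\liminf\mathbb P(X+w\in O)\ge q/2$.

By Markov's inequality, $\|Y\|\le\varepsilon\sqrt U$ and $\|Y\|_\Sigma\le\varepsilon\sqrt V$ hold except with probability $2\eta/\varepsilon^2=q/4$. Put $y=\sqrt b\,p_m$. By (5),
$$
\big|\|y\|_{\Sigma(x_m)}-\|y\|_\Sigma\big|\le L\|x_m\|\|y\|=o_{\mathbb P}(1).
$$
Together with (21), this shows that with probability at least $q/4-o(1)$, either $b_m>(1+\eta)b$, or
$$
b_m\le(1+\varepsilon)b,\qquad\|y\|\le(1+4\varepsilon)\sqrt U,\qquad\|y\|_{\Sigma(x_m)}\ge(1-4\varepsilon)\sqrt V.
$$
In the second case, the test (1) at $x_m$ and (20) would give
$$
(1-4\varepsilon)^2V\le\vartheta^2\frac{b_m}b\|y\|^4\le\lambda(1+\varepsilon)(1+4\varepsilon)^4V,
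$$
contrary to (19). So $\mathbb P(b_m>(1+\eta)b)\ge q/4-o(1)$. This contradicts the choice of the sequence and proves the claim.

*Step 4: the linear rate.* Let $b\ge\bar b$, $\rho=q\eta/(5(1+\eta))$, and $\Phi(x,b)=\|x\|^2+4a/(\rho b)$. By (18), $\mathbb E\|x_m\|^2\le\frac12\|x_0\|^2+2a/b$.

If $\|x_0\|^2\le16a/b$, the claim gives $\mathbb E[1/b_m]\le(1-\rho)/b$. Otherwise $4a/b\le\|x_0\|^2/4$, and we use only $b_m\ge b$. In both cases,
$$
\mathbb E\Phi(x_m,b_m)\le\frac34\|x_0\|^2+\Big(\frac4\rho-2\Big)\frac ab\le\Big(1-\frac\rho2\Big)\Phi(x_0,b).
$$
Also $\mathbb E\|x_j\|^2\le\Phi(x_0,b)$ for $j\le m$, by (18). Iterating over blocks of $m$ steps proves the bound in expectation, since $\rho$ depends only on $\lambda$ and $\alpha\mu m\le1+\log(8/\varepsilon)$.

For the last assertion, apply this bound from the first time that $b_k\ge\bar b$. Then use Markov's inequality and the Borel–Cantelli lemma. ∎

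### A.6 Proof of Theorem 7

Let $\gamma=\alpha L\le1$, and consider SGD with fixed batch size $b$. Its update is $x_{k+1}=(1-\gamma)x_k+\gamma\bar\xi_k$, where $\bar\xi_k$ is the batch mean. It agrees with AdaSGD as long as (1) holds with batch size $b$. The increasing map $s\mapsto(1-\gamma)^2s+\gamma^2/b$ has fixed point
$$
s_\star=\frac\gamma{(2-\gamma)b}=\frac\Lambda{\vartheta^2bd}\le\frac1b.
$$

(i) Here $x^\star=\mathbf 1/d$ and $\Sigma=\frac{L^2}d(I-\mathbf 1\mathbf 1^\top/d)$. The iterates stay in the probability simplex. There (1) holds whenever $\|x_k-x^\star\|^2\ge1/(\vartheta^2bd)$.

The probability vector $\bar\xi_k$ has at most $b$ nonzero entries, so $\|\bar\xi_k\|^2\ge1/b$. Since $\langle x_k,\bar\xi_k\rangle\ge0$, we get $\|x_{k+1}\|^2\ge(1-\gamma)^2\|x_k\|^2+\gamma^2/b$. By induction, $\|x_k\|^2\ge s_\star$ for all $k$. Therefore
$$
\|x_k-x^\star\|^2=\|x_k\|^2-\frac1d\ge\frac{\Lambda-\vartheta^2b}{\vartheta^2bd}\ge\frac1{\vartheta^2bd}.
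$$

(ii) Here $x^\star=0$ and $\Sigma=L^2I$, so (1) holds whenever $\|x_k\|^2\ge1/(\vartheta^2b)=ds_\star/\Lambda$.

The coordinates of $x_k$ are independent and identically distributed. Their second moment $s_k$ starts at $1/b$ and follows the map above, so $s_k\ge s_\star$. Each coordinate is a constant plus a weighted sum of independent signs, so its fourth moment is at most $3s_k^2$. Lemma 11 with $Y_i=[x_k]_i^2/s_k$ and $w_i=1/d$ gives
$$
\mathbb P\big(\|x_k\|^2<ds_\star/\Lambda\big)\le\exp\big(-(1-1/\Lambda)^2d/6\big).
$$
A union bound over $k\le K$ completes the proof. ∎

### A.7 Proof of Proposition 8

(i) Fix a smooth map $\phi:\mathbb R^2\to\mathbb R^2$ with $\phi(x)=x/\|x\|$ for $\|x\|\ge1/2$. Its second derivatives are bounded. Let $\xi$ be uniform on $\{\pm1\}^2$, and set
$$
f(x;\xi)=\frac\mu2\|x\|^2+M\langle\xi,\phi(x)\rangle,\qquad\mu=\frac{\alpha M^2}{8b}.
$$
Here $M\le L$ is a universal multiple of $L$, chosen so that the second term is $L/2$-smooth. Each loss is then $L$-smooth.

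Consider SGD with fixed batch size $b$. Let $n_k$ be a unit vector orthogonal to $x_k$, and put $Y_k=b\langle\bar\xi_k,n_k\rangle^2$. Then $\mathbb E_kY_k=1$ and $\mathbb E_kY_k^2\le3$.

If $\|x_k\|\ge1$, the noise $\zeta(x_k;\xi)=M\langle\xi,n_k\rangle n_k/\|x_k\|$ is orthogonal to $p_k$. So (1) holds, and
$$
\|x_{k+1}\|^2=(1-\alpha\mu)^2\|x_k\|^2+\frac{8\alpha\mu Y_k}{\|x_k\|^2}.
$$
Let $h=4\alpha\mu\le1/2$. Squaring gives $\|x_{k+1}\|^4\ge(1-h)\|x_k\|^4+2hY_k$.

Start from $\|x_1\|^4=2$, and define $s_1=2$ and $s_{k+1}=(1-h)s_k+2hY_k$. Then
$$
s_k-2=\sum_{i<k}2h(1-h)^{k-1-i}(Y_i-1),
$$
and the squared weights sum to at most $4h$. Lemma 11 gives
$$
\mathbb P(s_k<1)\le e^{-1/(24h)}\le\exp\big(-b/(12\alpha^2L^2)\big).
$$
If $s_k\ge1$ for all $k\le K$, induction gives $\|x_k\|^4\ge s_k\ge1$ for all these $k$, and the minimal rule keeps $b_k=b$. A union bound proves the claim.

(ii) Let $\varphi(s)=1/s$ for $s\ge1$, continued to $s<1$ by its second-order Taylor polynomial at $1$. This function is positive, convex and $2$-smooth. Take $f(x;\xi)=\varphi([x]_1)+\xi[x]_2$ with a random sign $\xi$, and start from $x_1=(1,0)$.

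The noise is always orthogonal to the gradient, so $b_k=b$ for all $k$. By the strong law of large numbers, $\liminf_kv_k/k\ge1/b$ almost surely. The first coordinate $s_k\ge1$ is increasing and satisfies $s_{k+1}-s_k=\alpha/(s_k^2\sqrt{v_k})$. Hence, almost surely, $s_{k+1}^3-s_k^3=\mathcal O(k^{-1/2})$ and $s_K=\mathcal O(K^{1/6})$. Since $\min_{k\le K}\|p_k\|^2=s_K^{-4}$, the claim follows. ∎
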